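# When does Throwing Away Data Hurt, and How Much Should Be Kept?

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding majority examples until two classes have equal size corrects the bias of the maximum-margin classifier. We show that it also has a cost, which spherical models hide: the discarded examples would have improved the classifier's direction. For Gaussian classes with a common covariance in fixed dimension, we determine which effect wins. If the condition number is at most $3+2\sqrt2$, balancing gives the best exponent of worst-class error for every mean. Above this threshold, it can lose to training on all the data by an arbitrary power of the sample size. Below the threshold, the best class ratio is still generically larger than one, and we compute it from the exact distribution of the classifier. For well-separated classes it tends to $\sec 2\alpha$, where $\alpha$ is the angle between the mean and its image under the covariance. We extend this formula to all three extreme value types. For imbalanced groups, any anisotropy at all can make subsampling harmful.

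## 1 Introduction

Subsampling is among the most effective remedies for imbalanced data (Idrissi et al., 2022). Chaudhuri et al. (2023) explained its success through extreme value theory. A large Gaussian sample has a larger convex hull than a small one, so the majority class pushes the maximum-margin separator toward the minority. Equalizing the sample sizes removes the push.

Their multivariate results assume spherically symmetric noise. The two hulls then resemble balls, and the best separator of two balls has the same direction whatever their radii. Ellipsoids behave differently. As two translated ellipsoids grow, the normal of their separator turns from the line of centers toward the Bayes direction. Extra majority examples therefore improve the direction while they damage the bias. This raises two questions. When is the better direction worth the worse bias? And how many majority examples should be kept?

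Both answers involve the angle $\alpha$ between the class mean $\mu$ and $\Sigma\mu$, where $\Sigma$ is the noise covariance. For well-separated classes, each unit of standardized margin lost through the bias buys $\tan^2\alpha$ units through the direction. The critical angle is thus $45^\circ$. Below it, the random fluctuations of the hulls determine the best class ratio.

**Contributions.** We work with the classifier, error measures and separation regime of Chaudhuri et al. (2023), without spherical symmetry.

- We find the exponent of the worst-class error for every subsample size (Theorem 1). Balancing has the best exponent for all means if and only if the condition number of $\Sigma$ is at most $3+2\sqrt2$ (Theorem 2). Its error can be about $1/m$, with $m$ the minority size, while the full data give $m^{-A}$ for any prescribed $A$ (Corollary 1).
- We compare any two class ratios with exact constants, and obtain the limit law of the numbers of support vectors (Theorem 3). This identifies the optimal ratio (Theorem 4).
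- For widely separated elliptical classes, the $45^\circ$ threshold holds at every sample size. Below it, the optimal majority share tends to $(2\cos^2\alpha)^{-1/(1-\xi)}$, where $\xi<1$ is the extreme value index (Theorem 5).
- For imbalanced groups, the threshold on the condition number drops to $1$ (Theorem 6).

## 2 Our learning setup

Fix $d\ge2$ and a positive definite matrix $\Sigma$ with condition number $\kappa$. Write $\sigma(w)=(w^\top\Sigma w)^{1/2}$, so that $\nabla\sigma(w)=\Sigma w/\sigma(w)$. Let $\alpha(w)$ be the angle between $w$ and $\Sigma w$. The standard normal density, distribution function and upper tail are $\varphi$, $\Phi$ and $Q$.

The minority class has label $+1$ and training points $\mu-U_1,\dots,\mu-U_m$. The majority class has label $-1$ and training points $-\mu+V_1,\dots,-\mu+V_p$, with $p\ge m$. Except in Section 4.3, the noise vectors are independent $N(0,\Sigma)$. The worst-class error $\mathrm{wce}$ is the larger of the two class-conditional test errors.

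**Support vector machines.** Keep $k\le p$ majority points, and put
$$\mathcal P=\operatorname{conv}\{U_1,\dots,U_m\}+\operatorname{conv}\{V_1,\dots,V_k\}.$$
The retained data are separable when $2\mu\notin\mathcal P$. The hard-margin SVM $\theta_k(x)=w^\top x+b$ then has unit normal $w$ pointing from the nearest point of $\mathcal P$ to $2\mu$ (Bennett and Bredensteiner, 2000). Equivalently, $w$ maximizes the gap $2w^\top\mu-\max_l w^\top U_l-\max_l w^\top V_l$. Define the heights of the two hulls by
$$s=\max_{l\le m}\frac{w^\top U_l}{\sigma(w)},\qquad t=\max_{l\le k}\frac{w^\top V_l}{\sigma(w)}.$$
The separator bisects the gap, so $b=\sigma(w)(s-t)/2$ and
$$\mathrm{wce}(\theta_k)=Q(z_k),\qquad z_k=\frac{w^\top\mu}{\sigma(w)}-\frac{|s-t|}{2}.\tag{1}$$
We call $z_k$ the *score*. On nonseparable data we set $\mathrm{wce}(\theta_k)=1$.

**ERM versus subsampling.** Empirical risk minimization (ERM) uses everything, $\theta_{\rm erm}=\theta_p$. Balanced subsampling gives $\theta_{\rm ss}=\theta_m$. We also consider every other $k$. To compare errors at the level of constants, we use their geometric mean over training sets,
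$$\mathrm{gce}(k)=\exp\mathbb E\log\mathrm{wce}(\theta_k).$$

**The separable regime.** Gaussian samples stay separable only if the mean grows. We let $m\to\infty$ and take
$$R=\sqrt{2\log m},\qquad \mu=R\nu,\qquad r_*=(\nu^\top\Sigma^{-1}\nu)^{1/2},$$
with $\nu\neq0$ fixed. A sequence $k=k(m)$ has *growth* $\beta\ge0$ if $\log k/\log m\to\beta^2$. The growth is *admissible* if $(1+\beta)/2<r_*$.

## 3 Basics of Gaussian convex hulls

Let $K$ be the image of the unit ball under $\Sigma^{1/2}$. Its support function is $\sigma$. It is classical that the hull of $n$ Gaussian points resembles $\sqrt{2\log n}\,K$; see Davydov (2011). We use the following form.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for large $n$, with probability at least $1-n^{-c}$,*
$$\sup_{\|w\|=1}\Big|\max_{l\le n}\frac{w^\top U_l}{\sigma(w)}-\sqrt{2\log n}\Big|\le\varepsilon\sqrt{2\log n}.$$

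Replacing the hulls by ellipsoids gives a deterministic problem. For $0\le r<r_*$, define
$$\gamma(r)=\operatorname{dist}(\nu,rK)=\max_{\|w\|=1}\{w^\top\nu-r\sigma(w)\}.$$
Let $w_r$ be the unique maximizer, and put
$$Z(r)=\frac{w_r^\top\nu}{\sigma(w_r)}=r+\frac{\gamma(r)}{\sigma(w_r)},\qquad \tau(r)=Z'(r).$$
Thus $\tau$ is the rate at which larger hulls improve the direction.

For a unit vector $w$, let $P_w$ be the orthogonal projection onto $w^\perp$, and set
$$g_w=\frac{P_w\nabla\sigma(w)}{\sigma(w)},\qquad C_w=\Sigma-\nabla\sigma(w)\nabla\sigma(w)^\top,\qquad H_w=\frac{C_w}{\sigma(w)}.$$
Then $\|g_w\|=\tan\alpha(w)$, and $H_w$ is the Hessian of $\sigma$. Both matrices annihilate $w$. We regard them as positive definite operators on $w^\perp$.

**Lemma 2.** *The path $w_r$ is smooth on $[0,r_*)$, and*
$$\tau(r)=g_{w_r}^\top\Big(\mathrm{Id}+\frac{r}{\gamma(r)}H_{w_r}\Big)^{-1}g_{w_r}.\tag{2}$$
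*In particular $\tau(r)\ge0$, with equality exactly when $\nu$ is an eigenvector of $\Sigma$. If $\nu=Mu$ for a unit vector $u$, then $\tau(r)\to\tan^2\alpha(u)$ as $M\to\infty$, uniformly for bounded $r$.*

## 4 Analysis of imbalanced classes

### 4.1 When throwing away data hurts

We begin with the error on the polynomial scale.

**Theorem 1 (Error exponent).** *If $k$ has admissible growth $\beta$, then*
$$-\frac{\log\mathrm{wce}(\theta_k)}{\log m}\to\zeta(\beta)^2,\qquad \zeta(\beta)=Z\Big(\frac{1+\beta}2\Big)-\frac{|\beta-1|}{2}>0,$$
*in probability and in mean.*

For $\beta>1$ the derivative of $\zeta$ is $(\tau-1)/2$, with $\tau$ evaluated at $(1+\beta)/2$. So extra majority data improve the exponent where $\tau>1$. The next theorem says when this can happen.

**Theorem 2 (Sharp threshold).**

1. *Let $\kappa\le3+2\sqrt2$. Then $\tau<1$ on $(0,r_*)$ for every $\nu$. For every admissible $\beta\ge1$, the unique maximum of $\zeta$ on $[0,\beta]$ is at $1$.*
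2. *Let $\kappa>3+2\sqrt2$. Then some unit vectors $u$ satisfy $\alpha(u)>45^\circ$. Fix any such $u$, any $\beta>1$ and any $A>0$, and let $\nu=Mu$ with $M$ sufficiently large. Then $\zeta$ is strictly increasing on $[0,\beta]$. If $p$ has growth $\beta$, then with probability tending to one,*
$$\mathrm{wce}(\theta_{\rm ss})\ge m^{A}\,\mathrm{wce}(\theta_{\rm erm}).$$

The threshold is mild: the longest axis of the noise ellipsoid need only exceed $1+\sqrt2$ times the shortest. Also, since $Z$ is nondecreasing, $\zeta(1)-\zeta(\beta)\le(\beta-1)/2$ for $\beta>1$, with equality for spherical noise. In this sense spherical noise is the most favorable case for subsampling.

Both errors in part 2 are very small. With stronger anisotropy, the balanced classifier can be almost as bad as the bound $\zeta(1)>1$ permits.

**Corollary 1.** *For all $\varepsilon,A>0$ there are $\Sigma$ and $\nu$ in dimension two, and $p\le m^{1+\varepsilon}$, such that with probability tending to one,*
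$$\mathrm{wce}(\theta_{\rm ss})\ge m^{-1-\varepsilon},\qquad \mathrm{wce}(\theta_{\rm erm})\le m^{-A}.$$

### 4.2 How much to keep

The exponent cannot distinguish $k=m$ from $k=10m$. To do so we need the fluctuations of the hulls, which depend on the numbers of support vectors.

Assume $r_*>1$, and let $h_1,\dots,h_{d-1}$ be the eigenvalues of $H_{w_1}$. Construct random variables in three steps.

- Let $N$ be a sum of independent Bernoulli variables with means $h_l/(\gamma(1)+h_l)$, for $1\le l\le d-1$.
- Given $N$, let $I-1$ be $\mathrm{Binomial}(N,1/2)$, and let $J=N+2-I$.
- Given $(I,J)$, let $L=\log(\Gamma_I/\Gamma'_J)$, where $\Gamma_I$ and $\Gamma'_J$ are independent unit-scale Gamma variables with shapes $I$ and $J$.

**Theorem 3 (Constant class ratios).** *Let $r_*>1$ and $k/m\to\rho\in(0,\infty)$. The numbers of minority and majority support vectors converge jointly in distribution to $(I,J)$, and*
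$$\log\frac{\mathrm{gce}(k)}{\mathrm{gce}(m)}\to\frac{Z(1)}2\Big(\mathbb E|L+\log\rho|-\mathbb E|L|-\tau(1)\log\rho\Big).\tag{3}$$

Minimizing (3) gives the best subsample size.

**Theorem 4 (Optimal ratio).** *Let $p$ have admissible growth $\beta\ge1$, with $p/m\to\infty$. Suppose $\tau<1$ on $[1,(1+\beta)/2]$, which is automatic if $\kappa\le3+2\sqrt2$. If $k^*$ minimizes $\mathrm{gce}$ over $1\le k\le p$, then $k^*/m\to\rho^*$, where $\rho^*\ge1$ is the unique solution of*
$$\Pr\big(|L|\le\log\rho^*\big)=\tau(1).$$
*Moreover:*

1. *$\rho^*=1$ if and only if $\nu$ is an eigenvector of $\Sigma$.*
2. *$\rho^*\le\dfrac{1+\tau(1)}{1-\tau(1)}$, with equality when $d=2$.*
3. *If $\nu=Mu$ and $\alpha(u)<45^\circ$, then $\rho^*\to\sec2\alpha(u)$ as $M\to\infty$.*

For well-separated classes, one should keep two majority examples per minority example at $30^\circ$, and almost six at $40^\circ$. The ratio diverges at the angle of Theorem 2.

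Exact balance fails because the bias is random. Its expected cost is quadratic in $\log\rho$ near zero, while the gain in direction is linear. In dimension two $L$ is logistic, and (3) becomes
$$\frac{\mathrm{gce}(k)}{\mathrm{gce}(m)}\to\left(\frac{1+\rho}{2\rho^{(1+\tau(1))/2}}\right)^{Z(1)}.$$

### 4.3 Gumbel, Weibull and Fréchet types

We now let the noise be $\Sigma^{1/2}W$, where $W$ is spherically symmetric. Assume its first coordinate has a finite mean and a continuous distribution function $F$. Formula (1) holds with $1-F$ in place of $Q$. Let $e_n$ be the expected maximum of $n$ independent draws from $F$.

We say that $F$ has *extreme value index* $\xi$ if its affinely normalized maxima converge to the law $\exp(-(1+\xi x)^{-1/\xi})$, read as $\exp(-e^{-x})$ when $\xi=0$. Negative, zero and positive indices give the Weibull, Gumbel and Fréchet types.

In this subsection the separation tends to infinity first, with the sample sizes fixed.

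**Theorem 5 (General tails).** *Let $\mu=Mu$ for a unit vector $u$, and write $\alpha=\alpha(u)$. As $M\to\infty$, the centered score $z_k-M/\sigma(u)$ converges almost surely to a variable $\Xi_k$ with*
$$\mathbb E\,\Xi_k=\frac{e_m+e_k}{2\cos^2\alpha}-e_{m+k}.\tag{4}$$

1. *If $\alpha\ge45^\circ$, then $\mathbb E\,\Xi_k$ is strictly increasing in $k$, for every $m$.*
2. *If $\alpha<45^\circ$, then $\mathbb E\,\Xi_k$ is unimodal in $k\ge1$ and has a finite maximizer $k^*$. If $F$ has extreme value index $\xi<1$, then as $m\to\infty$,*
$$\frac{k^*}{m+k^*}\to(2\cos^2\alpha)^{-1/(1-\xi)}.$$

The tails thus affect how much to discard, but not the critical angle. For $\xi=0$ we recover $k^*/m\to\sec2\alpha$. Heavy tails can call for going past balance. For spherical Student noise with three degrees of freedom, the optimal share of the original majority is $2^{-3/2}\approx35\%$.

The score can be converted into an error. Suppose the hazard rate $\chi_F$ satisfies $\chi_F(x+y)/\chi_F(x)\to1$ as $x\to\infty$, locally uniformly in $y$, as for Gaussian and Student noise. Integrating $\chi_F$ between the two scores gives
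$$\frac{1}{\chi_F(M/\sigma(u))}\log\frac{\mathrm{wce}(\theta_k)}{\mathrm{wce}(\theta_m)}\to\Xi_m-\Xi_k\quad\text{almost surely.}$$
For bounded noise the error is eventually zero, and the theorem concerns only the standardized margin.

## 5 Analysis of imbalanced groups

We use the four-group model of Chaudhuri et al. (2023), with noise $N(0,\Sigma)$. The group with label $y$ and attribute $a\in\{-1,1\}$ has mean $R(y\nu+a\psi)$, where $\psi\perp\nu$. The two groups with $a=y$ have $p$ points each, and the others have $m$ each. Subsampling reduces every group to size $m$. The worst-group error $\mathrm{wge}$ is the largest of the four test errors.

For spherical noise, they show that the balanced SVM converges to the optimal linear classifier. In contrast with Theorem 2, no amount of anisotropy is safe here.

**Theorem 6 (Groups).** *Let $u$ be a unit vector that is not an eigenvector of $\Sigma$. Let $\psi\perp u$ satisfy $\psi^\top\Sigma u\le0$, and let $p$ have growth $\beta>1$. Fix $A>0$, and let $\nu=Mu$ with $M$ sufficiently large. With probability tending to one,*
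$$\mathrm{wge}(\theta_{\rm ss})\ge m^A\,\mathrm{wge}(\theta_{\rm erm}).$$

Such a $u$ exists whenever $\kappa>1$. The sign condition holds for at least one of $\pm\psi$, so the spurious feature may have any fixed strength. The threshold disappears because the two classes have equal size. ERM improves its direction without paying through the bias.

## 6 Practical implications

For classes, the conflict between direction and bias can be avoided. Take the direction from ERM, and place the separator at the midpoint of the gap in a balanced subsample.

Suppose $p$ has admissible growth $\beta\ge1$. Lemma 1 is uniform in $w$, so the new bias is $o(R)$ in probability. By the proof of Theorem 1, the error exponent is $Z((1+\beta)/2)^2$. This is at least the exponent of every subsample size. It is strictly larger if $\beta>1$ and $\nu$ is not an eigenvector of $\Sigma$.

The procedure is in the spirit of margin rebalancing (Lyu et al., 2025) and of two-stage training (Kang et al., 2020). We report no experiments.

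## 7 Discussion

The closest work is Chaudhuri et al. (2023), from which we take the models and the idea of studying imbalance through the extremes of convex hulls. They compare $k=m$ with $k=p$ under spherical noise, and leave out the Fréchet type. Theorems 2 and 6 show that their comparison can reverse without spherical symmetry. Theorems 4 and 5 optimize over all $k$.

Several works let the dimension grow with the sample size. Kini et al. (2021) and Lyu et al. (2025) give exact asymptotics for imbalanced SVMs. Loffredo et al. (2024) allow a general covariance and use the replica method to compare ways of restoring exact balance.

The observation that balance can be suboptimal is not new. See Weiss and Provost (2003) for experiments, Pezzicoli et al. (2025) for a replica analysis of a teacher–student model, Stromberg et al. (2025) for loss weights, and Pan et al. (2026) for subgroup allocation. In the other direction, Chatterji et al. (2022) prove that undersampling is minimax optimal in nonparametric settings. To our knowledge, the threshold $3+2\sqrt2$ and the optimal ratios above are new.

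Linear classifiers defined through ellipsoids appear in Lanckriet et al. (2002) and Takeda et al. (2013). Adams et al. (2020) show that an SVM generically has at most $d+1$ support vectors, and observe in simulations that greater separation favors fewer. Theorem 3 gives a limit law with this behavior. Its proof follows the face-by-face method for random polytopes, which goes back to Rényi and Sulanke (1963), and uses a change of variables of Blaschke–Petkantschin type (Schneider and Weil, 2008).

Our results assume fixed dimension and a common covariance. The limits in $m$ involve $\sqrt{\log m}$ and may be approached slowly. Theorems 3 and 4 concern the geometric mean of the error, and we make no claim about its arithmetic mean.

---

# Appendices

Appendix A treats classes: exponents in A.1, the exact law of the SVM in A.2, the optimal ratio in A.3, and general tails in A.4. Appendix B treats groups. Positive constants $c,C$ may change between occurrences.

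## A Proofs for imbalanced classes

### A.1 Error exponents

**Proof of Lemma 1.** Whitening reduces the claim to $\Sigma=\mathrm{Id}$. Apply Markov's inequality to $\exp(\|U_l\|^2/(2+2\varepsilon))$ and take a union bound. This gives $\max_l\|U_l\|\le(1+\varepsilon)\sqrt{2\log n}$ except with probability $Cn^{-\varepsilon}$, which proves the upper bound.

For a fixed unit $w$, the probability that $\max_l w^\top U_l<(1-\varepsilon/2)\sqrt{2\log n}$ is at most
$$\exp\big(-nQ((1-\varepsilon/2)\sqrt{2\log n})\big)\le\exp(-n^c).$$
Apply this on a finite $\varepsilon/4$-net of the sphere. The norm bound extends the lower bound to all $w$. ∎

**Proof of Lemma 2.** The point of $rK$ with outer normal $w$ is $r\nabla\sigma(w)$. Hence $(w_r,\gamma(r))$ is the unique solution of
$$\nu=r\nabla\sigma(w)+\gamma w,\qquad\|w\|=1,\qquad\gamma>0.\tag{5}$$
Define
$$\ell(w,r)=w^\top\nu-r\sigma(w),\qquad G(w,r)=P_w\big(\nu-r\nabla\sigma(w)\big).$$
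Then $G$ is the gradient of $\ell$ on the sphere. It vanishes at $w_r$, where its derivative is the invertible operator $-(\gamma\,\mathrm{Id}+rH_{w_r})$. The implicit function theorem gives smoothness.

Differentiate (5), and take components along $w$ and in $w^\perp$:
$$\gamma'=-\sigma(w),\qquad(\gamma\,\mathrm{Id}+rH_w)w'=-\sigma(w)g_w.$$
Since $Z=r+\gamma/\sigma(w)$, we get $Z'=-\gamma\,g_w^\top w'/\sigma(w)$, which is (2).

Thus $\tau(r)=0$ exactly when $w_r$ is an eigenvector. Equation (5) reads $\nu=(r\Sigma/\sigma(w)+\gamma\,\mathrm{Id})w$, so this happens exactly when $\nu$ is an eigenvector. Finally, indicating the mean by a subscript, scaling gives $\tau_{Mu}(r)=\tau_u(r/M)\to\tau_u(0)=\tan^2\alpha(u)$. ∎

**Proof of Theorem 1.** By Lemma 1, in probability and uniformly in unit $w$,
$$R^{-1}\max_{l\le m} w^\top U_l\to\sigma(w),\qquad R^{-1}\max_{l\le k} w^\top V_l\to\beta\sigma(w).$$
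When $\beta=0$, the second limit follows by bounding $\max_{l\le k}\|V_l\|$ with a sample of size $\lceil m^\varepsilon\rceil$ and letting $\varepsilon\to0$.

Put $r=(1+\beta)/2$. The gap divided by $2R$ converges uniformly to $\ell(\cdot,r)$, which has a positive maximum attained only at $w_r$. So the data are separable with probability tending to one, and $w\to w_r$, $s/R\to1$, $t/R\to\beta$. By (1),
$$z_k/R\to\zeta(\beta)=\min(1,\beta)+\gamma(r)/\sigma(w_r)>0.$$
Since $-\log Q(x)\sim x^2/2$, convergence in probability follows. By Cauchy–Schwarz $z_k\le Rr_*$, so we always have
$$0\le-\log\mathrm{wce}(\theta_k)\le CR^2.\tag{6}$$
This gives convergence in mean. ∎

**Proof of Theorem 2.** The Kantorovich inequality (Horn and Johnson, 2013, Section 7.4) states that $\min_w\cos\alpha(w)=2\sqrt\kappa/(\kappa+1)$. Therefore
$$\max_w\tan\alpha(w)=\frac{\kappa-1}{2\sqrt\kappa},$$
which is at most $1$ exactly when $\kappa\le3+2\sqrt2$. Also, $\zeta'=(\tau+1)/2>0$ to the left of $1$, and $\zeta'=(\tau-1)/2$ to the right.

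For $r>0$, formula (2) gives $\tau(r)<\|g_{w_r}\|^2$ unless both sides vanish. This proves part 1.

In part 2, $\beta$ is admissible for large $M$. By Lemma 2, $\tau\to\tan^2\alpha(u)>1$ uniformly on $[1,(1+\beta)/2]$. So $\zeta$ is strictly increasing for large $M$, and $\zeta(\beta)-\zeta(1)$ has a positive limit. Since $\zeta(1)\ge Z(0)=M/\sigma(u)$, we get $\zeta(\beta)^2-\zeta(1)^2\to\infty$. Apply Theorem 1. ∎

**Proof of Corollary 1.** Choose $\eta>0$ so that $\beta=1+4\eta$ satisfies $\beta^2<1+\varepsilon$. Take
$$p=\lfloor m^{\beta^2}\rfloor,\qquad\nu=(1+\eta,\eta),\qquad\Sigma=\operatorname{diag}(1,\omega^2).$$
As $\omega\to0$, we have $r_*\to\infty$ and $K\to[-1,1]\times\{0\}$. Nearest points are continuous under Hausdorff convergence of compact convex sets. Hence $w_1\to(1,1)/\sqrt2$ and $w_{1+2\eta}\to(0,1)$. It follows that
$$\zeta(1)\to1+2\eta<\beta,\qquad\zeta(\beta)=Z(1+2\eta)-2\eta\to\infty.$$
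Fix $\omega$ small enough and apply Theorem 1. ∎

### A.2 The exact law of the SVM

Let $i,j\ge1$ and $n=i+j-2\le d-1$, and put $v=1/i+1/j$. We use the following notation.

- $\chi=\varphi/Q$ is the normal hazard rate.
- $\varphi_{i:m}=i\binom mi\varphi\,Q^{i-1}\Phi^{m-i}$ is the density of the $i$-th largest of $m$ standard normals.
- $\mathcal N_C$ is the centered Gaussian density with covariance $C$, on the range of $C$.
- $\Delta\subset\mathbb R^n$ is the product of the probability simplices of $\mathbb R^i$ and $\mathbb R^j$, each centered and written in an orthonormal basis of the zero-sum vectors. Its volume is $|\Delta|=\sqrt{ij}/((i-1)!(j-1)!)$.

For $q\in w^\perp$, define
$$\Psi_{ij}(w,q)=\frac{1}{n!\,\sigma(w)^n|\Delta|}\int_\Delta\mathbb E\big[\det(D^\top D)\,\mathcal N_{vC_w}(q-Dy)\big]\,dy,$$
where $D$ has $n$ independent $N(0,C_w)$ columns. If $n=0$, this means $\mathcal N_{2C_w}(q)$.

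**Lemma 3.** *Fix any $m$, $k$ and $\mu$. Almost surely, separable data have at most $d+1$ support vectors. For $i\le m$ and $j\le k$, the law of $(w,s,t)$, restricted to the event of separability with $i$ minority and $j$ majority support vectors, has density*
$$\binom n{i-1}\varphi_{i:m}(s)\,\varphi_{j:k}(t)\,\chi(s)^{i-1}\chi(t)^{j-1}\,\lambda^{d-1-n}\,\mathbf 1_{\lambda>0}\,\Psi_{ij}(w,q)\tag{7}$$
*on $\mathbb S^{d-1}\times\mathbb R^2$, where*
$$\lambda=2w^\top\mu-(s+t)\sigma(w),\qquad q=P_w\big(2\mu-(s+t)\nabla\sigma(w)\big).$$

**Proof.** *Step 1: support sets.* For index sets $\mathcal I,\mathcal J$ of sizes $i,j$, let $x$ be the orthogonal projection of $2\mu$ onto $\operatorname{aff}U_{\mathcal I}+\operatorname{aff}V_{\mathcal J}$. Consider the event that:

- (a) $x\in\operatorname{conv}U_{\mathcal I}+\operatorname{conv}V_{\mathcal J}$, and $2\mu-x=\lambda w$ with $\lambda>0$ and $\|w\|=1$;
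- (b) in each class, every other noise vector has a strictly smaller inner product with $w$ than the selected ones.

On this event, $x$ is the nearest point of $\mathcal P$ to $2\mu$, and the support sets are exactly $\mathcal I,\mathcal J$. So these events are disjoint.

They also cover separability up to a null set. Represent the nearest point of $\mathcal P$ using as few noise vectors as possible. The $n$ differences from one selected vector in each class are linearly independent, since a dependence would let us move the weights until one vanishes. They are orthogonal to $w$, so $n\le d-1$ and (a) holds. Condition (b) holds with weak inequalities. For fixed index sets, the unselected vectors are independent of the selected ones, so ties have probability zero.

*Step 2: independent coordinates.* Fix $\mathcal I,\mathcal J$, and let $\bar U,\bar V$ be the means of the selected vectors. Let $D$ be the $d\times n$ matrix of their orthonormal contrasts, formed with the bases that define $\Delta$. Its columns are independent $N(0,\Sigma)$. Put
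$$S=\bar U+\bar V\sim N(0,v\Sigma),\qquad T=i\bar U-j\bar V\sim N(0,(i+j)\Sigma).$$
The variables $D,S,T$ are jointly Gaussian and uncorrelated, hence independent. Moreover, $\operatorname{conv}U_{\mathcal I}+\operatorname{conv}V_{\mathcal J}=S+D\Delta$. Condition (a) therefore says
$$S=2\mu-\lambda w-Dy,\qquad y\in\Delta,\quad\lambda>0,\quad w\in\mathbb S^{d-1}\cap\ker D^\top.$$
Write $|D|=\det(D^\top D)^{1/2}$. Polar coordinates in $\ker D^\top$ give $dS=|D|\,\lambda^{d-1-n}\,dy\,d\lambda\,dw$.

*Step 3: integrating over $w$ last.* For $f\ge0$,
$$\int_{\mathbb R^{d\times n}}\int_{\mathbb S^{d-1}\cap\ker D^\top}f\,dw\,dD=\int_{\mathbb S^{d-1}}\int_{(w^\perp)^n}f\,|D|\,dD\,dw.\tag{8}$$
It suffices to check this for continuous $f$ with compact support on which $D$ has rank $n$. By the coarea formula, both sides equal
$$\lim_{\varepsilon\to0}\,(2\varepsilon)^{-n}\iint f\,|D|\,\mathbf 1\{\|D^\top w\|_\infty\le\varepsilon\}\,dw\,dD.$$
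Indeed, $w\mapsto D^\top w$ has Jacobian $|D|$ on its zero set, and $D\mapsto D^\top w$ has Jacobian $1$.

For $a\in\mathbb R$ and $x'\in w^\perp$, Gaussian conditioning gives
$$\mathcal N_\Sigma(a\nabla\sigma(w)+x')=\sigma(w)^{-1}\varphi(a)\,\mathcal N_{C_w}(x').$$
So on $(w^\perp)^n$, the density of $D$ is $(2\pi)^{-n/2}\sigma(w)^{-n}$ times that of independent $N(0,C_w)$ columns.

Put $s=w^\top\bar U/\sigma(w)$ and $t=w^\top\bar V/\sigma(w)$, which are the heights when (b) holds. Then $S=(s+t)\nabla\sigma(w)+q-Dy$, and its density is $\sigma(w)^{-1}\mathcal N_v(s+t)\,\mathcal N_{vC_w}(q-Dy)$. Changing variables from $\lambda$ to $s+t$ contributes a factor $\sigma(w)$. By (8), the density of $(w,s+t)$ restricted to (a) is
$$(2\pi)^{-n/2}\,n!\,|\Delta|\,\mathcal N_v(s+t)\,\lambda^{d-1-n}\,\mathbf 1_{\lambda>0}\,\Psi_{ij}(w,q).$$

*Step 4: the remaining variables.* Given $(S,D)$, the variable $is-jt=w^\top T/\sigma(w)$ is $N(0,i+j)$. The map $(s,t)\mapsto(s+t,is-jt)$ has absolute Jacobian $i+j$, and
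$$(i+j)\,\mathcal N_v(s+t)\,\mathcal N_{i+j}(is-jt)=\sqrt{ij}\,(2\pi)^{n/2}\varphi(s)^i\varphi(t)^j.$$
Condition (b) has conditional probability $\Phi(s)^{m-i}\Phi(t)^{k-j}$. There are $\binom mi\binom kj$ choices of index sets. Multiplying these factors and using $\sqrt{ij}\,n!\,|\Delta|=ij\binom n{i-1}$ gives (7). ∎

By (7), the law of $w$ given $(i,j,s,t)$ does not depend on the sample sizes. This is what lets us compare different class ratios.

### A.3 The optimal ratio

Assume $r_*>1$. Put $r=(s+t)/(2R)$ and $f_0(w)=w^\top\nu/\sigma(w)$. With the notation of A.1, we have $\lambda=2R\,\ell(w,r)$ and $q=2R\,G(w,r)$. Let $\operatorname{tr}_nH$ denote the $n$-th elementary symmetric function of the eigenvalues of $H$. Define
$$\mathcal A_{ij}^f(r)=\int_{\{\ell(w,r)>0\}}f(w)\,\ell(w,r)^{d-1-n}\,(2R)^{d-1}\,\Psi_{ij}\big(w,2R\,G(w,r)\big)\,dw.$$

**Lemma 4.** *There is $\delta_0\in(0,\min\{1/2,r_*-1\})$ with the following property. For every smooth $f$ on the sphere, uniformly for $|r-1|\le\delta_0$,*
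$$\mathcal A_{ij}^f(r)=a_n(r)f(w_r)+a_{ij}^f(r)R^{-2}+O(R^{-3}),\qquad a_n(r)=\frac{\gamma(r)^{d-1-n}\operatorname{tr}_nH_{w_r}}{\det(\gamma(r)\,\mathrm{Id}+rH_{w_r})}.$$
*The function $a_{ij}^f$ is continuous and independent of $R$. The region $\{f_0<Z(1)/2\}$ contributes $O(e^{-cR^2})$ to the integral.*

**Proof.** We use three properties of $\Psi_{ij}$.

First, it is even in $q$, by the symmetry $D\mapsto-D$.

Second, $\int\Psi_{ij}(w,q)\,dq=\operatorname{tr}_nH_w$. This follows from $\mathbb E\det(D^\top D)=n!\operatorname{tr}_nC_w$, which is the Cauchy–Binet formula in an eigenbasis of $C_w$.

Third, in a local smooth orthonormal frame of $w^\perp$, the function $\Psi_{ij}$ and each of its derivatives in $w$ are bounded by $Ce^{-c\|q\|^2}$. To see this, write the expectation as an integral over $D$. Differentiation multiplies its Gaussian integrand by polynomials. Since $y$ is bounded, $\|D\|^2+\|q-Dy\|^2\ge c(\|D\|^2+\|q\|^2)$, and the bound follows.

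By the inverse function theorem, $x=G(w,r)$ has a smooth inverse $w=w(x,r)$ near $w_1$, for $\|x\|\le\varepsilon$ and $|r-1|\le\delta_0$. Choose $\varepsilon,\delta_0$ so small that $\ell>0$ and $f_0>Z(1)/2$ on this chart. By (5), $w(0,r)=w_r$.

There is no other zero of $G$ in $\{\ell\ge0\}$. A zero with $\ell>0$ solves (5), and a zero with $\ell=0$ would put $\nu$ in $rK$. By compactness, $\|G\|\ge c$ on the part of $\{\ell\ge0\}$ outside the chart. That part contributes $O(e^{-cR^2})$.

Inside the chart, substitute $q=2Rx$. The integral becomes
$$\int_{\|q\|\le2R\varepsilon}B\Big(\frac q{2R},r,q\Big)\,dq,\qquad B(x,r,q)=f(w)\,\ell(w,r)^{d-1-n}\operatorname{Jac}(x,r)\,\Psi_{ij}(w,q),$$
where $w=w(x,r)$ and $\operatorname{Jac}(0,r)=1/\det(\gamma(r)\,\mathrm{Id}+rH_{w_r})$. Expand $B$ to second order in its first argument. By the third property, the remainder integrates to $O(R^{-3})$, and the other terms may be integrated over all $q$ with exponentially small error. The constant term gives $a_n(r)f(w_r)$. The linear term is odd in $q$ and vanishes. The quadratic term gives $a^f_{ij}(r)R^{-2}$. ∎

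**Proof of Theorem 3.** Steps 1 to 3 assume only that $k$ has growth $1$.

*Step 1: localization.* Fix $0<\delta\le\delta_0$. Let $\Omega$ be the event that the data are separable and $s/R,\,t/R\in[1-\delta,1+\delta]$. Since $1+\delta<r_*$, Lemma 1 gives $\Pr(\Omega^c)\le m^{-c}$. So $R^2\Pr(\Omega^c)\to0$, and by (6) we may restrict all expectations to $\Omega$.

*Step 2: heights and support vectors.* Integrate (7) over $w$. On $\Omega$, the density of $(i,j,s,t)$ is
$$\binom n{i-1}\varphi_{i:m}(s)\,\varphi_{j:k}(t)\Big(\frac{\chi(s)}{2R}\Big)^{i-1}\Big(\frac{\chi(t)}{2R}\Big)^{j-1}\mathcal A^1_{ij}(r).$$
Change variables to $X=mQ(s)$ and $Y=kQ(t)$. The density $\varphi_{i:m}$ becomes
$$i\binom mi m^{-i}x^{i-1}(1-x/m)^{m-i},\qquad 0<x<m.$$
For large $m$ this is at most $x^{i-1}e^{-x/2}$, and it converges to the Gamma density of shape $i$. The same holds for $\varphi_{j:k}$.

For fixed values of $X$ and $Y$, both $s/R$ and $t/R$ tend to $1$. Recall that $x\le\chi(x)\le x+1/x$ for $x>0$. Hence the density of $(i,j,X,Y)$ on $\Omega$ is bounded by
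$$Cx^{i-1}y^{j-1}e^{-(x+y)/2}\tag{9}$$
and converges pointwise to
$$a_n(1)\binom n{i-1}2^{-n}\,\frac{x^{i-1}e^{-x}}{(i-1)!}\,\frac{y^{j-1}e^{-y}}{(j-1)!}.$$
Since $a_n(1)=\Pr(N=n)$, this is the law of $(I,J,\Gamma_I,\Gamma'_J)$. The first claim follows.

*Step 3: the conditional error.* Let $\Lambda=-\log Q$. We use the standard facts that $\Lambda'=\chi$, that $0<\Lambda''<1$, and that $\Lambda(x)=x^2/2+\log(\sqrt{2\pi}\,x)+O(x^{-2})$ as $x\to\infty$. By (1) and Taylor's theorem,
$$\Lambda(z_k)=\Lambda(Rf_0(w))-\tfrac12\chi(Rf_0(w))\,|s-t|+\tfrac{\vartheta}8|s-t|^2,$$
where $\vartheta$ denotes a quantity in $[0,1]$.

Write $\mathbb E'$ for expectation given $(i,j,s,t)$ on $\Omega$. By Lemmas 3 and 4,
$$\mathbb E'f(w)=\mathcal A^f_{ij}(r)/\mathcal A^1_{ij}(r)=f(w_r)+\tilde a^f_{ij}(r)R^{-2}+O(R^{-3}),$$
with $\tilde a^f_{ij}$ continuous. Apply this to $f_0$, to $f_0^2$, and to a smooth function equal to $\log f_0$ on $\{f_0\ge Z(1)/2\}$. The complementary region is exponentially negligible. We obtain
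$$\mathbb E'\Lambda(Rf_0)=\tfrac12R^2Z(r)^2+\log R+c_{ij}(r)+O(R^{-1}),\qquad\mathbb E'\chi(Rf_0)=RZ(r)+O(1),$$
where $c_{ij}$ is continuous and does not depend on $m$ or $k$.

Let $b_m=Q^{-1}(1/m)$, so that $b_m/R\to1$. Put $B_m=\frac12R^2Z(b_m/R)^2+\log R$. By the mean value theorem, for some $\tilde r$ between $r$ and $b_m/R$,
$$\begin{aligned}\mathbb E'\Lambda(z_k)-B_m={}&\frac R2\Big[Z(\tilde r)\tau(\tilde r)(s+t-2b_m)-Z(r)|s-t|\Big]+c_{ij}(r)\\&+O\big(R^{-1}+|s-t|\big)+\tfrac\vartheta8|s-t|^2.\end{aligned}\tag{10}$$
We also have the exact identities
$$\Lambda(s)-\Lambda(b_m)=-\log X,\qquad\Lambda(t)-\Lambda(b_m)=\log(k/m)-\log Y.\tag{11}$$
On $\Omega$ and for large $m$, the derivative $\Lambda'$ lies in $[R/2,2R]$ between $s$, $t$ and $b_m$.

*Step 4: the limit.* Suppose now that $k/m\to\rho$. For fixed values of $X$ and $Y$, (11) gives
$$R(s-b_m)\to-\log X,\qquad R(t-b_m)\to\log\rho-\log Y.$$
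On $\Omega$, both quantities are bounded in absolute value by $C(1+|\log X|+|\log Y|)$. By (9), dominated convergence applies to (10) and yields
$$-\log\mathrm{gce}(k)-B_m\to\frac{Z(1)}2\Big(\tau(1)\log\rho-\mathbb E|L+\log\rho|\Big)+c_0.\tag{12}$$
Here $c_0=\mathbb E\,c_{IJ}(1)-\frac12Z(1)\tau(1)\,\mathbb E\log(\Gamma_I\Gamma'_J)$ does not depend on $\rho$. Subtracting the case $k=m$ proves (3). ∎

**Proof of Theorem 4.** *The ratio $k^*/m$ stays in a compact subset of $(0,\infty)$.* The preceding results apply along subsequences. By the assumption on $\tau$, the function $\zeta$ has its unique maximum on $[0,\beta]$ at $1$. Convergence in mean in Theorem 1 therefore forces $k^*$ to have growth $1$.

Suppose $k$ has growth $1$ and $|\log(k/m)|\to\infty$. Since $\tau(1)<1$, we can choose $\delta$ and $c>0$ so that
$$Z(\tilde r)\tau(\tilde r)+\delta\le Z(r)-4c\qquad\text{for all }r,\tilde r\in[1-\delta,1+\delta].$$
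On $\Omega$ we have $s+t-2b_m\le2|s-b_m|+|s-t|$ and $|s-t|\le2\delta R$. For large $m$, the right side of (10) is thus at most
$$C+CR|s-b_m|-cR|s-t|.$$
By (9) and (11), the middle term has bounded expectation on $\Omega$. Also by (11),
$$R|s-t|\ge\tfrac12\big|\log(k/m)+\log X-\log Y\big|,$$
which tends to infinity in probability. Hence $-\log\mathrm{gce}(k)-B_m\to-\infty$. By (12), such a $k$ is eventually worse than $m$.

*The limit.* By Theorem 3, every limit point of $k^*/m$ minimizes the right side of (3). The variable $L$ is symmetric and has a positive density. So $x\mapsto\mathbb E|L+x|-\tau(1)x$ is strictly convex, with derivative
$$\operatorname{sign}(x)\Pr(|L|\le|x|)-\tau(1).$$
Its unique minimizer is $\log\rho^*$. Part 1 follows from Lemma 2.

*Part 2.* Given $N=n$, the variable $\Gamma_I/(\Gamma_I+\Gamma'_J)$ is a mixture of Beta variables, with density
$$\frac{n+1}{2^n}\sum_l\binom nl^2x^l(1-x)^{n-l}=\frac{n+1}{2^n}\sum_l\binom n{2l}\binom{2l}l\big(x(1-x)\big)^l.$$
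The two sums are equal because both are the constant term in $y$ of
$$\big(\sqrt x+y\sqrt{1-x}\big)^n\big(\sqrt x+y^{-1}\sqrt{1-x}\big)^n=\big(1+(y+y^{-1})\sqrt{x(1-x)}\big)^n.$$
The density is nonincreasing in $|x-1/2|$, and uniform for $n\le1$. The event $|L|\le\log\rho$ corresponds to the interval of length $(\rho-1)/(\rho+1)$ centered at $1/2$. Therefore
$$\Pr(|L|\le\log\rho)\ge\frac{\rho-1}{\rho+1},$$
with equality when $N\le1$ almost surely. Taking $\rho=\rho^*$ proves part 2. It also shows that $L$ is logistic when $d=2$.

*Part 3.* As $M\to\infty$, we have $\gamma(1)\to\infty$ while the $h_l$ stay bounded. So $\Pr(N=0)\to1$, and $L$ converges to the logistic law. Since $\tau(1)\to\tan^2\alpha(u)<1$,
$$\rho^*\to\frac{1+\tan^2\alpha(u)}{1-\tan^2\alpha(u)}=\sec2\alpha(u).\qquad∎$$

### A.4 General tails

Suppose $w$ is the unit vector along $Mu+x$, with $x$ bounded. Then $w=u+P_ux/M+O(M^{-2})$, and so
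$$\frac{M\,w^\top u}{\sigma(w)}=\frac{M}{\sigma(u)}-\frac{g_u^\top x}{\sigma(u)}+O(M^{-1}).\tag{13}$$
Note also that $g_u^\top\nabla\sigma(u)/\sigma(u)=\tan^2\alpha(u)$.

**Proof of Theorem 5.** Almost surely there are unique noise vectors $U^*,V^*$ maximizing the inner product with $u$ in the two classes. Let $s_0=u^\top U^*/\sigma(u)$ and $t_0=u^\top V^*/\sigma(u)$. These are independent maxima of $m$ and $k$ draws from $F$.

Since $\mathcal P$ is bounded, the data are separable for large $M$, and $w\to u$. Eventually the nearest point of $\mathcal P$ is $U^*+V^*$. By (1) and (13),
$$z_k-\frac M{\sigma(u)}\to\Xi_k=\frac{g_u^\top(U^*+V^*)}{2\sigma(u)}-\frac{|s_0-t_0|}2.$$

The law of $W$ is invariant under the orthogonal map that fixes $\Sigma^{1/2}u$ and negates its orthogonal complement. Hence
$$\mathbb E[U_l\mid u^\top U_l]=\frac{u^\top U_l}{\sigma(u)}\nabla\sigma(u).$$
It follows that $\mathbb EU^*=e_m\nabla\sigma(u)$, and likewise $\mathbb EV^*=e_k\nabla\sigma(u)$. Moreover, $\max(s_0,t_0)$ is a maximum of $m+k$ draws, so $\mathbb E|s_0-t_0|=2e_{m+k}-e_m-e_k$. Together with $1+\tan^2\alpha=1/\cos^2\alpha$, these identities give (4).

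Put $c_\alpha=1/(2\cos^2\alpha)$ and $\delta_n=e_{n+1}-e_n=\int F^n(1-F)\,dx$. Then
$$\mathbb E\,\Xi_{k+1}-\mathbb E\,\Xi_k=\delta_k\Big(c_\alpha-\frac{\delta_{m+k}}{\delta_k}\Big).$$
By Cauchy–Schwarz, $(\delta_n)$ is strictly log-convex. So $\delta_{m+k}/\delta_k$ increases strictly with $k$. This ratio is the mean of $F^m$ under the probability measure proportional to $F^k(1-F)\,dx$, and is therefore below $1$. It tends to $1$: the region $\{F\le1-\varepsilon\}$ contributes at most $(1-\varepsilon)^{k-1}\delta_1$ to $\delta_k$, whereas continuity of $F$ gives $\delta_k\ge c(1-\varepsilon/2)^k$. Since $c_\alpha\ge1$ exactly when $\alpha\ge45^\circ$, this proves part 1 and the first claim of part 2.

For the last claim we use moment convergence of maxima (Pickands, 1968; de Haan and Ferreira, 2006, Section 5.3). It states that if $F$ has a finite absolute mean and index $\xi<1$, then the means of the normalized maxima converge to the mean of their limit law.

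Let $a_m>0$ be the normalizing scale. Under the normalization for $m$, the maximum of $\lfloor xm\rfloor$ draws converges in law to $((E/x)^{-\xi}-1)/\xi$, with $E$ standard exponential. By the convergence of types theorem, the normalizations for $m$ and $\lfloor xm\rfloor$ differ by a convergent affine map. So the means converge too, and
$$\frac{e_{\lfloor xm\rfloor}-e_m}{a_m}\to\Gamma(1-\xi)\,b_\xi(x),\qquad b_\xi(x)=\int_1^xy^{\xi-1}\,dy.$$
Consequently,
$$\frac{\mathbb E\,\Xi_{\lfloor\rho m\rfloor}-(2c_\alpha-1)e_m}{a_m\Gamma(1-\xi)}\to c_\alpha b_\xi(\rho)-b_\xi(1+\rho).$$
The derivative of the limit has the sign of $c_\alpha-(\rho/(1+\rho))^{1-\xi}$. So the limit has a unique maximizer $\rho_0$, with $\rho_0/(1+\rho_0)=c_\alpha^{1/(1-\xi)}$.

Take $0<\rho_1<\rho_0<\rho_2$. For large $m$, the value at $\lfloor\rho_0m\rfloor$ exceeds those at $\lfloor\rho_1m\rfloor$ and $\lfloor\rho_2m\rfloor$. By unimodality $k^*$ lies between the latter two. Hence $k^*/m\to\rho_0$. ∎

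## B Proofs for imbalanced groups

**Proof of Theorem 6.** Suppose the retained majority groups have growth $\beta'\in\{1,\beta\}$. By Lemma 1, the hull of the positive class, divided by $R$, converges in probability to
$$\mathcal C=\operatorname{conv}\big((\nu+\psi+\beta'K)\cup(\nu-\psi+K)\big)=\bigcup_{\eta\in[-1,1]}(\nu+\eta\psi+r_\eta K),$$
where $r_\eta=((1+\eta)\beta'+1-\eta)/2$. The scaled hull of the negative class converges to $-\mathcal C$. For large $M$ we have $0\notin\mathcal C$. Let $x$ be the point of $\mathcal C$ nearest the origin, and put $w=x/\|x\|$.

As in Theorem 1, the SVM direction converges to $w$. The bias is $o(R)$ in probability, by the symmetry of the two limits. The worst-group error is therefore $Q(R(\zeta_{\rm g}(\beta')+o(1)))$ in probability, where
$$\zeta_{\rm g}(\beta')=\frac{w^\top\nu-|w^\top\psi|}{\sigma(w)}.$$

The point $x$ minimizes the inner product with $w$ over $\mathcal C$. Hence $x=Mu+\eta\psi-r_\eta\nabla\sigma(w)$, where $\eta$ minimizes $\eta\,w^\top\psi-r_\eta\sigma(w)$ over $[-1,1]$. As $M\to\infty$, we have $w=u+O(M^{-1})$ and $w^\top\psi=O(M^{-1})$.

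If $\beta'=\beta>1$, this forces $\eta=1$ for large $M$. If $\beta'=1$, then $r_\eta=1$ for every $\eta$. In both cases $r_\eta=\beta'$, and (13) gives
$$\zeta_{\rm g}(\beta')=\frac M{\sigma(u)}+\beta'\tan^2\alpha(u)-\eta\,\frac{g_u^\top\psi}{\sigma(u)}+O(M^{-1}).$$
Now $g_u^\top\psi=\psi^\top\Sigma u/\sigma(u)^2\le0$. Since $\eta=1$ for ERM and $\eta\le1$ for subsampling,
$$\zeta_{\rm g}(\beta)-\zeta_{\rm g}(1)\ge(\beta-1)\tan^2\alpha(u)-O(M^{-1}).$$
The leading term is positive because $u$ is not an eigenvector. Also $\zeta_{\rm g}(1)\to\infty$. So $\zeta_{\rm g}(\beta)^2-\zeta_{\rm g}(1)^2>A$ for large $M$, and the theorem follows from $-\log Q(x)\sim x^2/2$. ∎
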